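# A universal sampling design for $U$-statistics on row-column exchangeable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** $U$-statistics on row-column exchangeable (RCE) matrices are usually computed on a rectangular submatrix. We ask which cells should be observed when they are chosen in advance and each has unit cost. We show that one design, the hyperbolic cross $\{(i,j):ij\le M\}$, is universal up to a logarithmic factor. Take any statistic on any $B$ cells that is a sum of terms involving at most $k$ rows and columns each. It has a counterpart on a cross of $O_k(B\log^2B)$ cells with the same mean and no larger variance, under every RCE law for which its terms are square-integrable. This size is sharp among crosses, while a rectangle would need order $B^2$ cells.

We then fix a dissociated law and a square-integrable, non-constant kernel. The smallest variance of a weighted $U$-statistic on $B$ cells is $B^{-\gamma}$ up to logarithmic factors, where $\gamma$ is the value of a game determined by the support graphs of the kernel. For nonnegative weights we find the exact order, attained by rectangles or by designs built from polynomials over finite fields. For a kernel testing main effects in the presence of an interaction, the exponents for rectangles, nonnegative weights and signed weights are $1$, $4/3$ and $3/2$.

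**Keywords:** degenerate $U$-statistics, row-column exchangeability, optimal design, hyperbolic cross, support graphs.

## Introduction

A real random matrix $Y=(Y_{ij})_{i,j\ge1}$ is *row-column exchangeable* if permuting its rows and its columns separately does not change its law. It is *dissociated* if submatrices sharing no row and no column are independent. Let $h$ be a function of a $p\times q$ matrix, invariant under row and column permutations, and write $[n]=\{1,\dots,n\}$. The parameter $\theta=\mathbb E[h(Y_{[p],[q]})]$ is estimated by
$$U_{m,n}=\binom mp^{-1}\binom nq^{-1}\sum_{\mathbf i,\mathbf j}h(Y_{\mathbf i,\mathbf j}),$$
where $\mathbf i$ and $\mathbf j$ range over the $p$-subsets of $[m]$ and the $q$-subsets of $[n]$.

For dissociated matrices, Le Minh (2024) decomposes $U_{m,n}$ into orthogonal terms indexed by bipartite graphs. A nonzero term with $r$ row nodes and $c$ column nodes has variance of order $m^{-r}n^{-c}$. Section 4.1 of that paper observes that the dominant graphs therefore change with the shape of the observed rectangle. We ask whether one should observe a rectangle at all.

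**Motivation.** In many bipartite data sets, the costly operation is measuring a pair: exposing a host to a parasite, or asking an examiner to grade a candidate. The budget is then the number of observed cells, and the experimenter may place them freely.

**Designs for RCE matrices.** We call rows and columns *nodes*. A *design* is a finite, nonrandom set $D$ of cells, viewed as a bipartite graph without isolated nodes. For a set $A$ of nodes, $D[A]$ consists of the cells of $D$ whose row and column are both in $A$. A *statistic of order $k$* on $D$ is a sum
$$T=\sum_{|A|\le k}f_A(Y_{D[A]})\tag{1}$$
over sets $A$ of nodes of $D$, with measurable $f_A$. Every polynomial of degree at most $k/2$ in the observed entries has this form.

A *weighted $U$-statistic* on $D$ is a statistic of order $p+q$ of the form
$$U^w=\sum_{\mathbf i\times\mathbf j\subseteq D}w(\mathbf i,\mathbf j)\,h(Y_{\mathbf i,\mathbf j}),\qquad\sum_{\mathbf i,\mathbf j}w(\mathbf i,\mathbf j)=1.$$
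The sum is over the fully observed $p\times q$ *blocks*, and the weights are nonrandom real numbers. Finally, the *hyperbolic cross* is the design
$$\mathbb H_M=\{(i,j):ij\le M\},\qquad|\mathbb H_M|\asymp M\log M.$$

**Example A (Two-way mean).** Let $Y_{ij}=\mu+a_i+b_j+e_{ij}$, with independent standard Gaussian effects, and let $h(y)=y$. On a rectangle of $B$ cells, the empirical mean has variance at least $2B^{-1/2}$. On a diagonal of $B$ cells, it has variance $3/B$. However, the kernel $Y_{11}Y_{12}$ cannot be evaluated on a diagonal. For that kernel and i.i.d. standard Gaussian entries, a single row gives a variance of order $B^{-2}$. The right design thus seems to depend on both the kernel and the unknown law.

**Preview of running examples.** Two degenerate examples appear in Section 3.3. **B: Main effects under interaction** has disconnected principal support graphs. **C: Two stars** has connected ones, and shows that rectangles can be far from optimal even when $U_{m,n}$ is asymptotically Gaussian.

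**Contribution.** Our results are the following.

1. Every statistic of order $k$ on $B$ cells can be transferred to a cross of $O_k(B\log^2B)$ cells, keeping its mean and not increasing its variance (Theorem 2.1). The transfer does not depend on the law, and it requires only square-integrable terms. The size of the cross is sharp (Proposition 2.3).
2. For a fixed square-integrable, non-constant kernel and a fixed dissociated law, we find the smallest variance of a weighted $U$-statistic on $B$ cells, up to logarithmic factors (Theorem 3.2). It can depend on support graphs that are not principal for any rectangle.
3. In the same setting, we find the exact order for nonnegative weights (Theorem 4.1). We also give a lower bound for all estimators that are unbiased in the nonparametric RCE model. It is attained when the entries are i.i.d. (Proposition 4.3).

**Relation to prior work.** We use the decomposition of Le Minh (2024), which refines that of Le Minh et al. (2025) and parallels that of Janson and Nowicki (1991). Le Minh (2026) gives the general limit law and uniform inference under degeneracy. These papers assume a fully observed array.

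The design theory of incomplete $U$-statistics (Blom, 1976; Lee, 1982; Kong and Zheng, 2020; Shao et al., 2023) charges for kernel evaluations on data that are already available. Here evaluations are free and the data are costly. Unbalanced layouts have also been studied for two-way variance components (Anderson, 1975).

The closest reductions between designs that we know come from computer science. Goldreich and Trevisan (2003) replace any tester of a graph property, even an adaptive one, by a tester that reads an induced subgraph, at a quadratic cost in queries. For the planted clique problem, Mardia et al. (2024) rearrange any nonadaptive query pattern into a structured one without decreasing a bound on the low-degree likelihood ratio. Theorem 2.1 is restricted to nonadaptive designs and bounded order, but its cost is logarithmic and one design serves all RCE laws.

Hyperbolic crosses and their alternating coefficients come from sparse grids (Smolyak, 1963; Griebel et al., 1992) and multi-index Monte Carlo (Haji-Ali et al., 2016). What we add to this device is the comparison with an arbitrary design. Other borrowed ideas are credited where they are used.

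**Summary and outline.** Section 1 adapts the graph decomposition to designs. Section 2 proves the universality of the cross. Section 3 determines the optimal rates and treats the examples. Section 4 considers nonnegative weights and general unbiased estimators. Auxiliary proofs are in the appendices.

| Notation | Meaning |
|---|---|
| $B$ | Budget, an integer at least $2$ |
| $\tau(V)=(r,c)$ | Type of a node set $V$ with $r$ rows and $c$ columns |
| $K_V$ | Complete bipartite graph on $V$ |
| $\lvert\lambda\rvert$ | Sum of the coordinates of a nonnegative vector $\lambda$ |
| $\lVert X\rVert$, $\mathbb V[X]$ | $L_2$ norm and variance |
| $C$ | Positive constant, independent of $B$ and of the design, which may change between formulas |

## 1 Graph projections on a design

In this section, we recall the graph decomposition, compute the variance of a weighted $U$-statistic, and define the averages from which our estimators are built.

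### 1.1 Decomposition by node sets

Every RCE law is a mixture of dissociated ones. A dissociated RCE matrix has a representation $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$ in terms of independent uniform variables (Aldous, 1981; Kallenberg, 2005). Throughout this section, $Y$ is dissociated.

Let $G$ be a finite bipartite graph, possibly with isolated nodes. Let $L_2(G)$ be the space of square-integrable functions of the $\xi_i,\eta_j$ attached to its nodes and the $\zeta_{ij}$ attached to its edges. Let $L_2^*(G)$ be the orthogonal complement in $L_2(G)$ of all the $L_2(F)$ with $F\subsetneq G$. By Le Minh (2024, Theorem 2.2), the spaces $L_2^*(G)$ are pairwise orthogonal and
$$L_2(G)=\bigoplus_{F\subseteq G}L_2^*(F).$$
We write $p^G(X)$ for the projection of $X$ on $L_2^*(G)$.

Let $\mathcal L_V$ be the sum of the spaces $L_2^*(G)$ over the graphs with node set $V$, and let $X^V$ be the projection of $X$ on $\mathcal L_V$. For $X\in L_2(K_A)$, we have the orthogonal decomposition
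$$X=\sum_{V\subseteq A}X^V,\qquad X^\varnothing=\mathbb E[X].$$

An *embedding* of $A$ is an injection $\iota$ sending rows to rows and columns to columns. We write $X\circ\iota$ for the variable obtained by relabelling the latent variables through $\iota$. It has the same law as $X$. Its component in $\mathcal L_{\iota(V)}$ is $X^V\circ\iota$, which depends only on the restriction of $\iota$ to $V$.

### 1.2 Variance of weighted $U$-statistics

Suppose that $h(Y_{[p],[q]})$ is square-integrable. Since $h$ is symmetric, $p^G(h(Y_{\mathbf i,\mathbf j}))$ is the same for all blocks containing $G$. We denote it by $p^G$, and define $h^V$ likewise. The number $\sigma^2_{r,c}=\|h^V\|^2$ depends only on $(r,c)=\tau(V)$.

A *support graph* is a nonempty graph $G$ with $p^G\ne0$. Those that dominate the variance of $U_{m,n}$ are called *principal*. The *support set* is the set of types of all support graphs,
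$$\mathcal S=\{(r,c)\ne(0,0):\sigma_{r,c}>0\}.$$
Let $w(V)$ be the total weight of the blocks containing $V$.

**Proposition 1.1.**
$$\mathbb V[U^w]=\sum_{(r,c)\in\mathcal S}\sigma_{r,c}^2\sum_{\tau(V)=(r,c)}w(V)^2.$$

*Proof.* We have $U^w=\sum_Vw(V)h^V$, and the terms are orthogonal. ∎

### 1.3 Averages over pools

Fix $k$ and an integer $n_0\ge2k$. Cut the positive integers into consecutive intervals $\Pi_0,\Pi_1,\dots$, called *pools*, with $|\Pi_l|=n_02^l$. We call $l$ the *level* of $\Pi_l$. Its elements are smaller than $2n_02^l$, so
$$\Pi_l\times\Pi_{l'}\subseteq\mathbb H_{4n_0^22^L}\qquad\text{whenever }l+l'\le L.\tag{2}$$

Let $|A|\le k$, $\lambda\in\mathbb Z_{\ge0}^A$ and $X\in L_2(K_A)$. Define $\mathcal A_\lambda X$ as the average of $X\circ\iota$ over all embeddings with $\iota(u)\in\Pi_{\lambda_u}$ for every $u\in A$. The *profile* of $(A,\lambda)$ records how many rows and how many columns receive each level.

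**Lemma 1.2.** *Let all node sets below have at most $k$ elements.*

*(a) If $X\in L_2(K_A)$, then $\mathcal A_\lambda X=\sum_{V\subseteq A}\mathcal A_{\lambda|_V}X^V$.*

*(b) If $Z\in\mathcal L_V$ and $v=|V|$, then $\|\mathcal A_\lambda Z\|^2\le v!\,(2/n_0)^v\,2^{-|\lambda|}\|Z\|^2$.*

*(c) If $Z\in\mathcal L_V$, $Z'\in\mathcal L_{V'}$ and the profiles of $(V,\lambda)$ and $(V',\lambda')$ differ, then $\mathcal A_\lambda Z$ and $\mathcal A_{\lambda'}Z'$ are orthogonal.*

The proof is in Appendix A.

## 2 Universality of the hyperbolic cross

In this section, we transfer a statistic from an arbitrary design to a cross, and we show that the cross cannot be taken smaller.

### 2.1 Transfer of a statistic

**Theorem 2.1.** *For every $k$ there is a constant $C_k$ with the following property. Let $T$ be a statistic of order $k$ on a design $D$ with $|D|\le B$. Then there is a statistic $T^*$ of order $k$ on $\mathbb H_M$, with $M\le C_kB\log B$, such that*
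$$\mathbb E[T^*]=\mathbb E[T]\qquad\text{and}\qquad\mathbb V[T^*]\le\mathbb V[T]$$
*under every RCE law for which the terms in (1) are square-integrable.*

The cross need not contain a copy of $D$. Each of its cells has a coordinate at most $\sqrt M$, so it contains no diagonal with more than $2\sqrt M$ cells.

The idea is to send each node of $D$ to a pool whose size is inversely proportional to its degree. A cell joining two nodes of small degree may then fall outside the cross. We replace such a placement by an alternating sum of admissible ones. The coefficients are chosen so that all cancellations between the terms of $T$ are preserved.

Set $L=\lfloor\log_2B\rfloor$. For each node $u$ of $D$, set
$$\ell(u)=\lfloor\log_2(B/\deg u)\rfloor\in\{0,\dots,L\}.$$
For $\lambda\in\mathbb Z_{\ge0}^A$, let $\chi_A(\lambda)$ be the indicator of the conditions
$$\lambda_u\le\ell(u)\ \text{ for all }u\in A,\qquad\lambda_i+\lambda_j\le L\ \text{ for all }(i,j)\in D[A].$$
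Define
$$d_A(\lambda)=\sum_{z\in\{0,1\}^A}(-1)^{|z|}\chi_A(\lambda+z),\qquad d_\varnothing=1.$$
The following lemma is proved in Appendix B.

**Lemma 2.2.** *(i) We have $|d_A|\le2^{|A|}$, and $d_A(\lambda)\ne0$ implies $\chi_A(\lambda)=1$.*

*(ii) For $V\subseteq A$, summing $d_A$ over the coordinates in $A\setminus V$ gives $d_V$.*

*(iii) If $|V|=v$, at most $2^{v^2+v}(L+1)^{v/2}$ vectors $\lambda$ satisfy $d_V(\lambda)\ne0$.*

*(iv) Prescribe a side (row or column) and a level $\lambda_t$ for each $t\in[v]$. Consider the tuples $(u_1,\dots,u_v)$ of distinct nodes of $D$ on these sides, and give $u_t$ the level $\lambda_t$. At most $2^{v^2+2v}2^{|\lambda|}$ of these tuples satisfy $d_{\{u_1,\dots,u_v\}}(\lambda)\ne0$.*

*Proof of Theorem 2.1.* Write $X_A=f_A(Y_{D[A]})$. With $n_0$ to be chosen, define
$$T^*=\sum_A\sum_\lambda d_A(\lambda)\,\mathcal A_\lambda X_A.$$
By Lemma 2.2(i) and (2), this is a statistic of order $k$ on $\mathbb H_M$, where $M=4n_0^22^L$. Its definition does not involve the law of $Y$.

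Suppose first that $Y$ is dissociated. We have $T^V=\sum_{A\supseteq V}X_A^V$, so Lemma 1.2(a) and Lemma 2.2(ii) give
$$T^*=\sum_V\ \sum_{\lambda\in\mathbb Z_{\ge0}^V}d_V(\lambda)\,\mathcal A_\lambda T^V.\tag{3}$$
The term $V=\varnothing$ is $\mathbb E[T]$ and the others are centered. Hence the means agree.

Group the other terms of (3) by profile. The groups are orthogonal by Lemma 1.2(c). Within a group, $|\lambda|$ is constant, and at most $C2^{|\lambda|}$ coefficients are nonzero by Lemma 2.2(iv). We apply the Cauchy–Schwarz inequality within each group, then Lemma 1.2(b) and Lemma 2.2(iii). This gives
$$\mathbb V[T^*]\le C\sum_{V\ne\varnothing}\ \sum_{\lambda:\,d_V(\lambda)\ne0}2^{|\lambda|}\|\mathcal A_\lambda T^V\|^2\le C'\sum_{V\ne\varnothing}\left(\frac{\sqrt{L+1}}{n_0}\right)^{|V|}\|T^V\|^2,$$
where $C'\ge1$ depends only on $k$. Take $n_0=\max(2k,\lceil C'\sqrt{L+1}\,\rceil)$. Then $M\le C_kB\log B$ and
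$$\mathbb V[T^*]\le\sum_{V\ne\varnothing}\|T^V\|^2=\mathbb V[T].$$

For a general RCE law, condition on the dissociated component of the mixture. The conditional means agree and the conditional variances are ordered, so the law of total variance concludes. ∎

*Remark 1.* Suppose that $T$ separates two RCE laws, in the sense that the difference of its means is large compared with both standard deviations. Then $T^*$ separates them at least as well. The laws may depend on $B$, and the cross can be observed before the statistic or the hypotheses are chosen.

### 2.2 Size of the cross

**Proposition 2.3.** *In Example A, let $T$ be any estimator that is unbiased for all $\mu\in\mathbb R$. If $T$ uses only $\mathbb H_M$, with $M\ge3$, then $\mathbb V[T]\ge(\log M)/(8M)$. If $T$ uses only $[m]\times[n]$, then $\mathbb V[T]\ge1/\min(m,n)$.*

The proof is in Appendix B. The diagonal mean is a statistic of order $2$ with variance $3/B$. Matching it requires $M\ge C^{-1}B\log B$ on a cross, and $mn\ge B^2/9$ on a rectangle. Thus, for every $k\ge2$, the bound on $M$ in Theorem 2.1 is sharp up to the constant.

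## 3 Optimal rates

In this section and the next, the dissociated law and the kernel are fixed, and constants may depend on them. We assume that $h(Y_{[p],[q]})$ is square-integrable and not almost surely constant, so that $\mathcal S\ne\varnothing$. We put $k=p+q$.

### 3.1 The support game

Let $R(B)$ be the infimum of $\mathbb V[U^w]$ over all designs with at most $B$ cells and all weights. Let $R^+(B)$ be the same infimum restricted to nonnegative weights. Let $R^\square(B)$ be the minimum of $\mathbb V[U_{m,n}]$ over $mn\le B$. Since $\mathbb V[U_{m,n}]\asymp\sum_{(r,c)\in\mathcal S}m^{-r}n^{-c}$, we have
$$R^\square(B)\asymp B^{-\gamma^\square},\qquad\gamma^\square=\max_{0\le a\le1}\ \min_{(r,c)\in\mathcal S}\big(ra+c(1-a)\big).$$

The exponent of $R(B)$ is described by a game between a *caller* and a *designer*:

- At each turn, the caller asks for a new row or a new column, up to $p$ rows and $q$ columns.
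- The designer answers with a number in $[0,1]$. Any row answer and any column answer must sum to at most $1$.
- The caller may stop once he has asked for exactly $r$ rows and $c$ columns with $(r,c)\in\mathcal S$. He then pays the sum of the answers. If he never stops, he pays $+\infty$.

An answer $x$ stands for a node spread over $B^x$ possibilities. A rectangle corresponds to answering $a$ for every row and $1-a$ for every column.

**Definition 3.1.** Let $\mathcal N$ be the node set of $K_{p,q}$. For $V\subseteq\mathcal N$, let
$$P_V=\{x\in[0,1]^V:x_i+x_j\le1\text{ for all rows }i\text{ and columns }j\text{ in }V\}.$$
By downward induction on $V$, define $F_V(x)$ for $x\in P_V$ as the smallest of the following numbers, or as $+\infty$ if there are none:

- $|x|$, provided that $\tau(V)\in\mathcal S$;
- $\max\{F_{V\cup\{u\}}(x,t):(x,t)\in P_{V\cup\{u\}}\}$, for each $u\in\mathcal N\setminus V$.

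The *value of the support game* is $\gamma=F_\varnothing$.

Every $x\in P_V$ can be extended by $t=0$. Hence $F_V$ is finite if some superset of $V$ has its type in $\mathcal S$, and is identically $+\infty$ otherwise. The recursion acts on hypographs by projections and intersections, so these are rational polyhedra. In particular, each finite $F_V$ is concave, the maxima are attained, and $\gamma$ is rational.

### 3.2 Rate of the best weighted $U$-statistic

**Theorem 3.2.** *Under the assumptions of this section, there is $C$ such that, for all large $B$,*
$$B^{-\gamma}(\log B)^{-C}\le R(B)\le B^{-\gamma}(\log B)^{C}.$$
*The upper bound is attained on a hyperbolic cross, with weights that depend only on $p$, $q$, $\mathcal S$ and $B$.*

The lower bound applies the caller's strategy to the coefficients of Lemma 2.2. The upper bound has a difficulty: the designer's answers depend on the order of the calls, while the weights have no such order. We resolve it by gluing signed measures on the convex sets of positions from which the designer can secure $\gamma$.

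For a finitely supported function on $\mathbb Z^v$, let $\Sigma_i$ denote summation over coordinate $i$. Let $\pi_i$ be the projection that deletes this coordinate. For $\mathcal K\subseteq\mathbb R^v$, write $\mathcal K^{+\rho}=\mathcal K+[-\rho,\rho]^v$.

**Lemma 3.3.** *Let $\mathcal K\subset\mathbb R^v$ be nonempty, convex and contained in a cube of side $\Delta\ge1$. For each $i\in[v]$, let $\nu_i:\mathbb Z^{[v]\setminus\{i\}}\to\mathbb R$ be supported in $\pi_i\mathcal K$. Assume that $\Sigma_j\nu_i=\Sigma_i\nu_j$ for all $i\ne j$. Then there is $\nu:\mathbb Z^v\to\mathbb R$, supported in $\mathcal K^{+v}$, such that*
$$\Sigma_i\nu=\nu_i\ \text{ for all }i,\qquad\|\nu\|_1\le C_v\Delta^{v^2}\sum_i\|\nu_i\|_1.$$

This is a discrete counterpart of extension results for distributions with convex support (Ehrenpreis, 1970). Appendix C gives an elementary proof.

*Proof of Theorem 3.2. Lower bound.* Fix weights $w$ on a design $D$ with $|D|\le B$, and put $\sigma^2=\mathbb V[U^w]$. Take $L$ and $d_A$ from Section 2.1. For $V\subseteq\mathcal N$ of type $(r,c)$ and an embedding $\iota$ of $V$ into the nodes of $D$, set
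$$\widetilde w_V(\iota)=\frac{(p-r)!\,(q-c)!}{p!\,q!}\,w(\iota(V)).\tag{4}$$
These are the marginals of the signed measure $\widetilde w_{\mathcal N}$, which has mass $1$. Define
$$\nu_V(\lambda)=\sum_\iota\widetilde w_V(\iota)\,d_{\iota(V)}(\lambda\circ\iota^{-1}),\qquad\lambda\in\mathbb Z_{\ge0}^V.$$
By Lemma 2.2(ii),
$$\nu_\varnothing=1,\qquad\nu_V(\lambda)=\sum_t\nu_{V\cup\{u\}}(\lambda,t)\quad\text{for }u\notin V.\tag{5}$$

If $\widetilde w_V(\iota)\ne0$, then $\iota(V)$ lies in a fully observed block. By Lemma 2.2(i), $\nu_V$ is therefore supported in $LP_V$. If $\tau(V)\in\mathcal S$, the Cauchy–Schwarz inequality, Lemma 2.2(iv) and Proposition 1.1 give
$$|\nu_V(\lambda)|\le C\sigma\,2^{|\lambda|/2}.\tag{6}$$

We claim that, whenever $F_V$ is finite and $\lambda\in LP_V$ is an integer vector,
$$|\nu_V(\lambda)|\le C\sigma\,(L+1)^{k-|V|}\,2^{LF_V(\lambda/L)/2}.$$
We use downward induction on $V$. If the minimum defining $F_V(\lambda/L)$ is attained by stopping, the claim follows from (6). If it is attained by a node $u$, we apply the induction hypothesis to the at most $L+1$ nonzero terms in (5).

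For $V=\varnothing$, the claim reads $1\le C\sigma(L+1)^k2^{\gamma L/2}$. Since $2^L\le B$, this is the lower bound.

*Upper bound.* Consider the convex sets
$$W_V=\{x\in P_V:F_V(x)\ge\gamma\}.$$
The set $W_\varnothing$ is nonempty. By Definition 3.1, every point of $W_V$ extends to a point of $W_{V\cup\{u\}}$, for each $u\notin V$. Moreover, $|x|\ge\gamma$ on $W_V$ when $\tau(V)\in\mathcal S$.

Let $L\ge1$ be an integer, to be chosen, and put $\rho_v=v(v+1)/2$. We construct new functions $\nu_V$ on $\mathbb Z^V$ that satisfy (5) and
$$\operatorname{supp}\nu_V\subseteq(LW_V)^{+\rho_{|V|}},\qquad\|\nu_V\|_1\le CL^C.$$
Start from $\nu_\varnothing=1$. Let $|V|=v$, and suppose that the functions are constructed for all smaller sets. Put $\mathcal K=(LW_V)^{+\rho_{v-1}}$. For each $u\in V$, the extension property shows that $\pi_u\mathcal K$ contains the support of $\nu_{V\setminus\{u\}}$. These functions have compatible marginals by (5), so Lemma 3.3 provides $\nu_V$.

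Write $\rho=\rho_k$, and let $x+\rho$ denote $x$ with $\rho$ added to each coordinate. With $n_0=2k$, define
$$U=\sum_x\nu_{\mathcal N}(x)\,\mathcal A_{x+\rho}\,h(Y_{[p],[q]}).$$
The levels in this sum are nonnegative, and a row level and a column level sum to at most $L+4\rho$. By (2) and (5), $U$ is a weighted $U$-statistic on $\mathbb H_M$, where $M=16k^22^{L+4\rho}$. Lemma 1.2(a) and (5) give
$$U-\theta=\sum_{V\subseteq\mathcal N:\,\tau(V)\in\mathcal S}\ \sum_{x\in\mathbb Z^V}\nu_V(x)\,\mathcal A_{x+\rho}h^V.$$
In each nonzero term, $x+\rho$ dominates a point of $LW_V$ coordinatewise, so $|x+\rho|\ge\gamma L$. Lemma 1.2(b) and the triangle inequality yield
$$\|U-\theta\|\le CL^C2^{-\gamma L/2}.$$
Choose the largest $L$ such that $|\mathbb H_M|\le B$. Then $2^L\asymp B/\log B$, which proves the upper bound. ∎

### 3.3 Applications

**Running example A: Two-way mean.** Here $\mathcal S=\{(1,0),(0,1),(1,1)\}$ and $\gamma^\square=1/2$. The caller can stop after one call, and the designer can answer this call with $1$. Thus $\gamma=1$.

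**Running example B: Main effects under interaction.** Add the row heterogeneity kernel of Le Minh (2024, Example B) to its transpose:
$$h=\tfrac12(Y_{11}-Y_{21})(Y_{12}-Y_{22})+\tfrac12(Y_{11}-Y_{12})(Y_{21}-Y_{22}).$$
Its mean is $\mathbb V[\mathbb E[Y_{11}\mid\xi_1]]+\mathbb V[\mathbb E[Y_{11}\mid\eta_1]]$, which vanishes exactly when there are no main effects. Consider the null model $Y_{ij}=\mu+a_ib_j+e_{ij}$, with independent standard Gaussian variables.

Every component of the first summand involves both columns. Its part without noise is
$$\tfrac12\big[2+(a_1^2-1)+(a_2^2-1)-2a_1a_2\big]b_1b_2.$$
The second summand is its transpose, and the two terms in $a_1a_2b_1b_2$ have the same sign. Therefore
$$\mathcal S=\{(2,0),(0,2),(2,1),(1,2),(2,2)\},\qquad\gamma^\square=1.$$

We show that $\gamma=3/2$. The caller asks for a row and a column, and receives $x$ and $y$. If $x\le y$, he asks for another row and pays at most $x+y+(1-y)\le3/2$. The other case is symmetric.

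Conversely, the designer first answers $1/2$. If the second call is on the same side, she answers $1$. Otherwise she keeps answering $1/2$, and at least three calls are needed to reach $\mathcal S$.

**Running example C: Two stars.** Let the entries be i.i.d. standard Gaussian and let $p=q\ge3$. Let $h$ be the symmetrization of
$$Y_{11}Y_{12}\cdots Y_{1p}+Y_{11}Y_{21}\cdots Y_{p1}.$$
The support graphs are the stars $K_{1,p}$ and $K_{p,1}$, so $\gamma^\square=(p+1)/2$.

After a row answer $x$ and a column answer $y$, the caller can finish with a payment of at most
$$x+y+(p-1)(1-\max(x,y))\le p-1.$$
The designer secures $p-1$ by answering $0$ for the first row and the first column, and the largest legal number otherwise. Thus $\gamma=p-1$, almost twice the rectangular exponent when $p$ is large.

*Remark 2.* Every nonempty set of nonzero types is a support set. Take $Y_{ij}=a_i+2b_j$ with independent uniform signs, which can be read from the entries. Then take $h=\sum_{(r,c)\in\mathcal S}s_r(a)s_c(b)$, where $s_r$ is the elementary symmetric polynomial of degree $r$.

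For $\mathcal S=\{(2,0),(0,2)\}$, the caller must stay on one side, so $\gamma=2$. This set has the same minimal elements as the one in Example B. Hence non-principal support graphs affect the optimal rate.

## 4 Extensions

### 4.1 Nonnegative weights

Nonnegative weights keep the estimator in the convex hull of the values of $h$. We now find what this constraint costs. For real $s,t\ge1$, define
$$\Psi_{s,t}(r,c)=st-(s-r)_+(t-c)_+,\qquad\gamma^+=\sup_{s,t\ge1}\ \min_{(r,c)\in\mathcal S}\frac{\Psi_{s,t}(r,c)}{s+t-1}.$$
Taking $s=t=1$ shows that $\gamma^+\ge1$. Letting $s,t\to\infty$ with $t/(s+t)\to a$ shows that $\gamma^+\ge\gamma^\square$.

**Theorem 4.1.** *Under the assumptions of Section 3, $R^+(B)\asymp B^{-\gamma^+}$ as $B\to\infty$. If every support graph has both a row node and a column node, then $\gamma^+=\gamma^\square$.*

The lower bound uses entropy, in the spirit of Friedgut and Kahn (1998). The following lemma is proved in Appendix D.

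**Lemma 4.2.** *Let $(I_1,\dots,I_p;J_1,\dots,J_q)$ take finitely many values, with a law invariant under separate permutations of the two groups. Let $\mathcal E(r,c)$ be the entropy in base $B$ of $(I_1,\dots,I_r;J_1,\dots,J_c)$. If $\mathcal E(1,1)\le1$, then $\min_{\mathcal S}\mathcal E\le\gamma^+$. If moreover $r,c\ge1$ throughout $\mathcal S$, then $\min_{\mathcal S}\mathcal E\le\gamma^\square$.*

*Proof of Theorem 4.1. Lower bound.* Draw a block according to $w$, and list its rows and columns in uniformly random order. Since $(I_1,J_1)\in D$, we have $\mathcal E(1,1)\le1$. The first $r$ rows and $c$ columns have the law $\widetilde w_V$ of (4), with $\tau(V)=(r,c)$. By (4) and Jensen's inequality,
$$\sum_{\tau(V')=(r,c)}w(V')^2\ge\sum_\iota\widetilde w_V(\iota)^2\ge B^{-\mathcal E(r,c)}.$$
Proposition 1.1 and Lemma 4.2 give $R^+(B)\ge C^{-1}B^{-\gamma^+}$.

*Upper bound.* If the supremum defining $\gamma^+$ is not attained, then $s+t\to\infty$ along a maximizing sequence. Since $\Psi_{s,t}(r,c)\le rt+cs$, this gives $\gamma^+=\gamma^\square$, and a rectangle suffices. Assume now that the supremum is attained.

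We use the bivariate polynomial construction from secret sharing (Ben-Or et al., 1988). First let $s,t$ be integers, and let $Q\ge k$ be prime. Draw $f\in\mathbb F_Q[x,y]$ uniformly subject to $\deg_xf<s$ and $\deg_yf<t$. Form a random block whose rows and columns carry the labels
$$(i,f(i,\cdot))\ \text{ for }i\in[p],\qquad(j,f(\cdot,j))\ \text{ for }j\in[q].$$
Distinct labels designate distinct rows or columns of $Y$.

Restricting $f$ to $r$ given values of $i$ and $c$ given values of $j$ is a linear map. Its null space consists of the multiples of $\prod(x-i)\prod(y-j)$, and has dimension $(s-r)_+(t-c)_+$. The corresponding labels are therefore jointly uniform on a set of size $Q^{\Psi_{s,t}(r,c)}$.

Now let $(s,t)$ be a real maximizer. For integers $r,c$, the function $\Psi_{s,t}(r,c)$ is affine in each of $s$ and $t$ on every unit square with integer corners. Hence
$$\Psi_{s,t}=\sum_{e=1}^4\omega_e\Psi_{s_e,t_e},$$
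where the $(s_e,t_e)$ are the corners of a square containing $(s,t)$, and the convex weights $\omega_e$ do not depend on $(r,c)$.

For $\beta\ge1$, Bertrand's postulate gives primes $Q_e\in[k\beta^{\omega_e},4k\beta^{\omega_e}]$. Run the four constructions independently and concatenate their labels. The labels in any $r$ given row positions and $c$ given column positions are then uniform on a set of size $\asymp\beta^{\Psi_{s,t}(r,c)}$.

Let $w$ be the law of this block, and let $D$ be the union of all possible blocks. Since $\Psi_{s,t}(1,1)=s+t-1$, we obtain
$$|D|\le C\beta^{s+t-1},\qquad\mathbb V[U^w]\le C\sum_{(r,c)\in\mathcal S}\beta^{-\Psi_{s,t}(r,c)}.$$
Taking $\beta^{s+t-1}=B/C$ proves the upper bound.

Under the last hypothesis of the theorem, Lemma 4.2 also gives $R^+(B)\ge C^{-1}B^{-\gamma^\square}$. Hence $\gamma^+=\gamma^\square$. ∎

In Example B, the choice $s=t=2$ gives the ratio $4/3$. This is optimal: by symmetry we may assume $s\le t$, and then
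$$\frac{\Psi_{s,t}(0,2)}{s+t-1}=\frac{s\min(t,2)}{s+t-1}\le\frac{t\min(t,2)}{2t-1}\le\frac43.$$
The table collects the variance exponents of the running examples.

| Example | Rectangles, $\gamma^\square$ | Nonnegative weights, $\gamma^+$ | Signed weights, $\gamma$ |
|---|---|---|---|
| A | $1/2$ | $1$ | $1$ |
| B | $1$ | $4/3$ | $3/2$ |
| C ($p\ge3$) | $(p+1)/2$ | $(p+1)/2$ | $p-1$ |

### 4.2 General unbiased estimators

Theorems 3.2 and 4.1 optimize the weights of a given kernel. Other estimators can do better. In Example C, estimating the two stars separately on one row and one column gives a variance of order $B^{-p}$. The next result limits such gains in terms of the edges of the support graphs.

Call an estimator *fully unbiased* if its mean is $\theta$ under every dissociated RCE law whose entries take finitely many values. Let $\alpha$ be the smallest independence number of a support graph.

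**Proposition 4.3.** *Under the assumptions of Section 3, every fully unbiased estimator on at most $B$ cells, of any order, has variance at least $C^{-1}B^{-\alpha}$. If the entries are i.i.d., then for large $B$ some fully unbiased statistic of order $p+q$ on at most $B$ cells has variance at most $CB^{-\alpha}$. This statistic may depend on the law of the entries.*

The proof, in Appendix D, combines the completeness argument of Halmos (1946) with the bipartite case of a subgraph count of Alon (1981).

For instance, take the row heterogeneity kernel of Le Minh (2024, Example B) under its Poisson null. It is shown there that $K_{1,2}$ is the only support graph with fewer than four nodes, so $\alpha=2$. A design with two rows gives variance of order $B^{-2}$, against $B^{-3/2}$ for a square. No fully unbiased estimator improves on this order.

## 5 Conclusion

For statistics of bounded order, the choice of a design can be separated from the choice of a statistic and a model. A hyperbolic cross matches every nonadaptive design in mean and variance, at the price of a factor $\log^2B$ in cells. For a fixed kernel and dissociated law, the support graphs determine the best rates of weighted $U$-statistics, and signed weights can gain a power of the budget.

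We do not know whether a design other than a cross can be universal with $o(B\log^2B)$ cells. We have also not determined the logarithmic factor in Theorem 3.2 or the limit laws of the optimal statistics.

## A Proofs for Section 1

*Proof of Lemma 1.2.* Every admissible embedding of $V$ has the same number of admissible extensions to $A$. The restriction of a uniform embedding is therefore uniform, which gives (a).

For (b), the number $N$ of admissible embeddings of $V$ satisfies
$$N\ge\prod_{u\in V}(n_02^{\lambda_u}-k)\ge(n_0/2)^v2^{|\lambda|}.$$
The variables $Z\circ\iota$ with different images $\iota(V)$ are orthogonal, and each image arises from at most $v!$ embeddings. Hence $\|\sum_\iota Z\circ\iota\|^2\le v!\,N\|Z\|^2$. Dividing by $N^2$ gives (b).

For (c), the pools are disjoint, so embeddings with different profiles have different images. ∎

## B Proofs for Section 2

*Proof of Lemma 2.2.* The function $\chi_A$ takes values in $\{0,1\}$ and is nonincreasing in each coordinate. This gives (i).

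For (ii), it is enough to remove one node $u$. The sum over $\lambda_u$ telescopes, and leaves the mixed difference of $\chi_A(\cdot,0)$ in the other coordinates. Since $\ell\le L$, the conditions involving $u$ at level $0$ follow from the other conditions. Thus $\chi_A(\cdot,0)=\chi_{A\setminus\{u\}}$, as required.

Suppose now that $d_V(\lambda)\ne0$. Call a cell $(i,j)\in D[V]$ *tight* if $\lambda_i+\lambda_j\in\{L-1,L\}$. We claim that
$$\text{a node }u\text{ lying in no tight cell has }\lambda_u=\ell(u).\tag{7}$$
Otherwise, (i) gives $\lambda_u+1\le\ell(u)$ and $\lambda_u+\lambda_{u'}+2\le L$ for every neighbor $u'\in V$. All conditions involving $u$ then hold at every point $\lambda+z$. So $\chi_V(\lambda+z)$ does not depend on $z_u$, and $d_V(\lambda)=0$, a contradiction.

In both (iii) and (iv), we first fix the graph of tight cells on the $v$ positions. There are at most $2^{v^2}$ choices.

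For (iii), the levels of the isolated nodes of this graph are determined by (7). There are at most $v/2$ other components. In each, the level of one node has $L+1$ possible values. Along a spanning tree, each further level has at most two. This proves (iii).

For (iv), a node in an isolated position $t$ has $\ell(u_t)=\lambda_t$, hence degree greater than $B2^{-\lambda_t-1}$. The degrees on one side sum to at most $B$, so there are at most $2^{\lambda_t+1}$ such nodes.

In each other component, choose a spanning tree. Its first edge, in positions $t$ and $t'$, is a cell of $D$. By tightness, the number of choices for this cell is at most
$$B\le2^{L+1}\le2^{\lambda_t+\lambda_{t'}+2}.$$
Each further node $u_{t'}$ is joined by a tight cell to a node $u_t$ already chosen. By (i), $\ell(u_t)\ge\lambda_t$. The number of choices for $u_{t'}$ is therefore at most
$$\deg u_t\le B2^{-\ell(u_t)}\le2^{L+1-\lambda_t}\le2^{\lambda_{t'}+2}.$$
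The product of all these bounds is at most $4^v2^{|\lambda|}$, which proves (iv). ∎

*Proof of Proposition 2.3.* On a design $D$, the observations are Gaussian with mean $\mu\mathbf 1$ and covariance $\Gamma\Gamma^\top$, where $\Gamma(x,y,z)_{ij}=x_i+y_j+z_{ij}$. The Fisher information $\mathcal I=\mathbf 1^\top(\Gamma\Gamma^\top)^{-1}\mathbf 1$ is the smallest squared norm of a solution of $\Gamma(x,y,z)=\mathbf 1$. That is,
$$\mathcal I=\min_{x,y}\Big\{\sum_ix_i^2+\sum_jy_j^2+\sum_{(i,j)\in D}(1-x_i-y_j)^2\Big\}.$$
On a rectangle, the constant choices $(x,y)=(1,0)$ and $(0,1)$ give $\mathcal I\le\min(m,n)$.

On $\mathbb H_M$, take $x_i=y_i=\log(M/i)/\log M$. Then $1-x_i-y_j=-\log(M/(ij))/\log M$. For $u\ge1$,
$$\sum_{j\le u}\log^2(u/j)\le\int_0^u\log^2(u/t)\,dt=2u.$$
Applying this with $u=M$ and $u=M/i$ gives
$$\mathcal I\le\frac{4M+2M(1+\log M)}{\log^2M}\le\frac{8M}{\log M}.$$
The Cramér–Rao inequality concludes in both cases. ∎

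## C Proofs for Section 3

*Proof of Lemma 3.3.* We correct one marginal at a time, starting from $\nu^0=0$. Let $0\le j<v$. Suppose that $\nu^j$ is supported in $\mathcal K^{+j}$ and that $\Sigma_i\nu^j=\nu_i$ for all $i\le j$. The defect
$$e=\nu_{j+1}-\Sigma_{j+1}\nu^j$$
is supported in the convex set $\mathcal K'=\pi_{j+1}(\mathcal K^{+j})$. For $i\le j$, compatibility gives
$$\Sigma_ie=\Sigma_i\nu_{j+1}-\Sigma_{j+1}\nu_i=0.$$

Let $\mathbf e_i$ be the $i$-th unit vector, and define
$$\nabla_if(x)=f(x)-f(x-\mathbf e_i),\qquad S_if(x)=\sum_{n\ge0}f(x-n\mathbf e_i).$$
Suppose that $f$ is supported in $\mathcal K'$ and that $\Sigma_if=0$. If $S_if(x)\ne0$, then $x$ lies between two support points of $f$ on a line of direction $\mathbf e_i$. By convexity, $S_if$ is also supported in $\mathcal K'$. Moreover, $\nabla_iS_if=f$, and $S_i$ commutes with $\Sigma_{i'}$ for $i'\ne i$.

It follows that $g=S_1\cdots S_je$ is supported in $\mathcal K'$, and that
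$$e=\nabla_1\cdots\nabla_jg,\qquad\|g\|_1\le(\Delta+2j+1)^j\|e\|_1.$$

For each support point of $g$, choose a point of $\mathcal K^{+j}$ that projects onto it, and round coordinate $j+1$ to an integer. Moving the masses of $g$ to these points defines $\widetilde g$ on $\mathbb Z^v$, with $\Sigma_{j+1}\widetilde g=g$. Set
$$\nu^{j+1}=\nu^j+\nabla_1\cdots\nabla_j\widetilde g.$$
The added term has zero sum in each of the first $j$ coordinates, and its sum in coordinate $j+1$ is $e$. The rounding and the differences move each coordinate by at most $1$, so it is supported in $\mathcal K^{+(j+1)}$. Finally,
$$\|\nu^{j+1}\|_1\le\|\nu^j\|_1+2^j(\Delta+2j+1)^j\big(\|\nu_{j+1}\|_1+\|\nu^j\|_1\big).$$
Thus $\nu=\nu^v$ has the required properties. ∎

## D Proofs for Section 4

*Proof of Lemma 4.2.* Put $g=\min_{\mathcal S}\mathcal E$. We have $\gamma^+\ge1$, and $\gamma^\square\ge1$ if $\mathcal S$ avoids the axes. We may therefore assume that $g>1$. In particular, $(1,0),(0,1)\notin\mathcal S$.

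Let $a$ be the conditional entropy of $I_1$ given $J_1$, let $b$ be that of $J_1$ given $I_1$, and let $\kappa$ be their mutual information. Then $\kappa+a+b\le1$ and $\mathcal E(1,0)=\kappa+a$. For $r,c\ge1$, subadditivity of conditional entropy gives
$$\mathcal E(r,c)\le\kappa+ra+cb,\qquad\mathcal E(r,c)\le c\,\mathcal E(r,1)-(c-1)\,\mathcal E(r,0).\tag{8}$$

Let $z$ be the smallest nonnegative number such that
$$g\le\kappa+ra+cb-(r-1)(c-1)z\tag{9}$$
holds at every point of $\mathcal S$ on the axes. It exists because the coefficient of $z$ is positive at such points.

*Case $z=0$.* This includes the case where $\mathcal S$ avoids the axes. By (8), inequality (9) holds throughout $\mathcal S$. Since $g>1\ge\kappa$, it implies $a+b>0$ and
$$ra+cb\ge g-\kappa\ge g(1-\kappa)\ge g(a+b).$$
Hence $g\le\gamma^\square\le\gamma^+$.

*Case $z>0$.* By symmetry, assume that (9) is an equality at $(r_0,0)\in\mathcal S$. Then
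$$\mathcal E(r_0,0)\ge g=\kappa+r_0a+(r_0-1)z.$$
Since $\mathcal E(r_0,0)\le r_0(\kappa+a)$, we get $z\le\kappa$. Since $\mathcal E(r_0,0)\le\mathcal E(r_0,1)\le\kappa+r_0a+b$, we get $b\ge(r_0-1)z$.

By exchangeability, $r\mapsto\mathcal E(r,0)$ is concave. Therefore
$$\mathcal E(r,0)\ge\kappa+ra+(r-1)z\qquad\text{for }1\le r\le r_0.$$
Insert this bound and $\mathcal E(r,1)\le\kappa+ra+b$ into the second inequality of (8). It follows that (9) holds at every point of $\mathcal S$ with $r\le r_0$.

Set $s=1+b/z\ge r_0$, $t=1+a/z$ and $\kappa'=\kappa-z\ge0$. The right side of (9) equals $\kappa'+z(rt+cs-rc)$, and $\kappa'+z(s+t-1)=\kappa+a+b\le1$. Using $g-\kappa'\ge g(1-\kappa')$, we obtain
$$rt+cs-rc\ge g(s+t-1)\qquad\text{for }(r,c)\in\mathcal S,\ r\le r_0.$$
In particular, $r_0t\ge g(s+t-1)$.

If $r\le r_0$ and $c\le t$, then $\Psi_{s,t}(r,c)=rt+cs-rc$. If $r>r_0$ or $c>t$, then $\Psi_{s,t}(r,c)\ge r_0t$. Thus $\Psi_{s,t}\ge g(s+t-1)$ throughout $\mathcal S$, and $g\le\gamma^+$. ∎

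*Proof of Proposition 4.3. Lower bound.* Let $T$ be fully unbiased on $D$, with finite variance. Choose $m\ge p$ and $n\ge q$ such that $D\subseteq[m]\times[n]$. Let $\overline T$ be the average of $T$ over all row and column permutations of this rectangle.

Fix a real $m\times n$ matrix $y$. Sampling its rows and columns with replacement, with probability vectors $x$ and $x'$, defines a dissociated RCE law with finitely many values. Under this law, the mean of $\overline T-U_{m,n}$ is a bihomogeneous polynomial in $(x,x')$. It vanishes for all probability vectors, hence identically. Its coefficient of $x_1\cdots x_mx'_1\cdots x'_n$ is $m!\,n!\,(\overline T(y)-U_{m,n}(y))$. Thus $\overline T=U_{m,n}$ everywhere.

Return to the given law, and choose a support graph $G$ with independence number $\alpha$. Let $Z$ be the sum of $p^{G'}$ over all copies $G'$ of $G$ in $K_{m,n}$. It is centered and invariant under relabelling, so
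$$\mathbb E[TZ]=\mathbb E[U_{m,n}Z]=\mathbb E[h(Y_{[p],[q]})Z]\ge\|p^G\|^2.$$
Since $T\in L_2(D)$, only the copies contained in $D$ contribute to the left side.

By König's edge cover theorem, $G$ is covered by $\alpha$ pieces, each an edge or an isolated node. A copy is determined by the images of these pieces, so $D$ contains at most $B^\alpha$ copies. Orthogonality and the Cauchy–Schwarz inequality give
$$\|p^G\|^4\le\mathbb V[T]\,B^\alpha\|p^G\|^2.$$

*Upper bound.* For i.i.d. entries, represent $Y_{ij}$ as a function of $\zeta_{ij}$ alone. Then support graphs have no isolated nodes, and $p^G$ is the classical Hoeffding component indexed by the edges of $G$. It is a function of the corresponding entries, of which we fix a real-valued version.

For each support graph $G\subseteq K_{p,q}$, replace each node of a maximum independent set by $n$ clones. This uses at most $pqn$ cells and produces at least $n^\alpha$ embeddings with distinct images. The average of $p^G$ over these embeddings has variance at most $\|p^G\|^2n^{-\alpha}$. By exchangeability, it has the same mean as $p^G$ under every RCE law with finitely many values.

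Add these averages over all $G$. Add also the remainder $h-\sum_Gp^G$, evaluated on one block, which is almost surely constant under the given law. The resulting statistic is fully unbiased, has order $p+q$, uses at most $Cn$ cells and has variance at most $Cn^{-\alpha}$. Taking $n=\lfloor B/C\rfloor$ concludes. ∎
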